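\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\dc}{d_\mathrm{c}}
\newcommand{\ds}{d_\mathrm{s}}
\newcommand{\qc}{q_\mathrm{c}}
\newcommand{\qs}{q_\mathrm{s}}
\newcommand{\qu}{q_\mathrm{u}}

\begin{document}

\title{A Short Proof of the Convergence Bound for\\
Green Quantized Federated Split Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

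\begin{abstract}
Low-precision training saves energy at the wireless edge, but choosing
the precision requires a bound on the accuracy that is lost. Roth and
Lampe gave such a bound for their green quantized federated split
learning (GQ-FSL) framework, which combines quantized weights, quantized
uploads, partial participation, and heterogeneous data. We give a short,
self-contained proof. It follows one random participant through one
global round and compares every gradient with the model from which the
round began. A single inequality then supplies both the base case and
the step of an induction over rounds. No virtual averaged sequence,
sampling-variance formula, heterogeneity estimate, or tuning parameter
is needed. The resulting bound is never larger than the original, and
its error floor does not depend on data heterogeneity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} devices hold valuable training data but have
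little energy to spend on it. Federated learning (FL) lets them train a
common model through local stochastic gradient descent (SGD) and
periodic averaging, a procedure known as FedAvg~\cite{mcmahan}.
Federated split learning (FSL) lightens their load by moving part of the
model to a server~\cite{thapa}. Quantization reduces the cost further,
at the price of noise in the gradients and in the uploaded updates.

The green quantized FSL (GQ-FSL) framework of Roth and Lampe~\cite{roth}
uses separate precision levels for the client submodel, the server
submodel, and the uplink. Its design rests on a convergence bound,
\cite[Theorem~1]{roth}, which converts a target accuracy into a number
of rounds. The proof of that bound tracks three virtual averaged
sequences, splits the error into seventeen labeled terms, and imports
three lemmas from~\cite{li,zheng}. We show that the bound needs little
more than the textbook analysis of SGD on a single machine.

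\subsection{Related Works}
The argument in~\cite{roth} descends from the virtual-average analysis
of local SGD~\cite{stich}. This analysis was extended to heterogeneous
data and partial participation in~\cite{li}, to quantized uploads
in~\cite{zheng}, and to quantized local training in~\cite{kim}.
Gradients taken at quantized weights were studied earlier on a single
machine in~\cite{hli}, where the error floor is shown to vanish for
quadratic losses. Other federated variants appear in~\cite{gupta,wang}.
We know of no proof of \cite[Theorem~1]{roth} besides the original.

The closest work in method is the FedAvg analysis of Karimireddy
\emph{et al.}~\cite{scaffold}, which treats a round as one step from the
server model. Our inequality~\eqref{eq:three} is the first step in the
proof of their perturbed strong convexity
lemma~\cite[Lemma~5]{scaffold}; see also~\cite{devolder}. Their lemma
goes on to use a relaxed triangle inequality, which would put $4L$ in
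place of $L-\mu$ in our error floor and would not recover the constants
of~\cite{roth}. We use the unbiasedness of the rounding at that point
instead. The mean squared distance of the clients to the optimum serves
as a potential in~\cite{patel}, and projected local steps are analyzed
in~\cite{rahimi}. The $1/t$ induction is classical~\cite{nemirovski},
and starting it from the gradient moment bound follows~\cite{rakhlin}.
Our contribution is to combine these devices so that the remaining
estimates of~\cite{roth} become unnecessary. No result of these papers
is assumed below.

\subsection{Contributions and Organization}
\begin{itemize}
\item We prove a convergence bound for GQ-FSL from one gradient
inequality, one telescoping sum, and one induction. Partial
participation costs a single use of Jensen's inequality.
\item We deduce \cite[Theorem~1]{roth}, with its exact constants, for
every admissible value of its free parameter.
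\item The same proof removes data heterogeneity from the error floor.
It also covers weight clipping, which belongs to the algorithm
of~\cite{roth} but is left out of its proof.
\end{itemize}

Section~\ref{sec:framework} recalls the model,
Section~\ref{sec:convergence} states and discusses the results, and
Section~\ref{sec:conclusion} concludes. The two appendices hold the main
proofs.

\section{The GQ-FSL Framework}\label{sec:framework}
This section fixes the objective, the two quantizers, and the training
recursion, following \cite[Sec.~II and App.~A]{roth}.

\subsection{System Model}
There are $N$ clients with datasets of equal size and differentiable
losses $F_k:\mathbb{R}^d\to\mathbb{R}$. The global loss
$F=\frac1N\sum_{k=1}^N F_k$ has minimizer $\bw^*$. A model
$\bw\in\mathbb{R}^d$ consists of a client block with $\dc$ coordinates
and a server block with $\ds=d-\dc$ coordinates.

\subsection{Quantization Scheme}
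Stochastic rounding at precision $q$ uses the spacing $\kappa=2^{1-q}$.
A number $(m+p)\kappa$, with $m\in\mathbb{Z}$ and $0\le p<1$, becomes
$(m+1)\kappa$ with probability $p$ and $m\kappa$ otherwise.

The weight quantizer $Q$ rounds the client block at precision $\qc$ and
the server block at precision $\qs$. The upload quantizer $U$ divides
the client block by its maximum norm, rounds it at precision $\qu$, and
restores the scale. It leaves the server block, and a zero client block,
unchanged. Put
\begin{equation}
Z=\frac{\dc}{2^{2\qc}}+\frac{\ds}{2^{2\qs}},\qquad
\omega=\frac{\dc}{2^{2\qu}}.
\end{equation}

\begin{lemma}\label{lem:quant}
For each $\bv\in\mathbb{R}^d$, we have $\E Q(\bv)=\E U(\bv)=\bv$ and
\begin{equation*}
\E\norm{Q(\bv)-\bv}^2\le Z,\qquad
\E\norm{U(\bv)-\bv}^2\le\omega\norm{\bv}^2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
A rounded number has mean $(m+p)\kappa$ and variance
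$p(1-p)\kappa^2\le2^{-2q}$. Sum over the coordinates, noting that the
scale used by $U$ is at most $\norm{\bv}$.
\end{IEEEproof}

\subsection{Learning Procedure}
Fix an initial model $\bw^0$. Let $\Pi$ be the Euclidean projection onto
a closed convex set $\mathcal{W}$ that contains $\bw^0$ and $\bw^*$. The
choice $\mathcal{W}=\mathbb{R}^d$ gives the recursion analyzed in
\cite[App.~A]{roth}, and $\mathcal{W}=[-1,1]^d$ gives weight clipping.

In round $r=0,1,\dots$, client $k$ starts from $\bw_k^{r,0}=\bw^r$. For
$j=1,\dots,I$, it draws a mini-batch $\xi_k^{r,j}$ and, together with
the server, computes
\begin{align}
\bg_k^{r,j}&=\nabla F_k\big(Q(\bw_k^{r,j-1}),\xi_k^{r,j}\big),\\
\bw_k^{r,j}&=\Pi\big(\bw_k^{r,j-1}-\eta_{rI+j}\,\bg_k^{r,j}\big).
\end{align}
The updates of a uniformly random set $\mathcal{N}_r$ of $K$ clients are
then aggregated:
\begin{equation}\label{eq:agg}
\bw^{r+1}=\Pi\Big(\bw^r+\frac1K\sum_{k\in\mathcal{N}_r}
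U(\bw_k^{r,I}-\bw^r)\Big).
\end{equation}
Every selection, mini-batch, and call to a quantizer uses fresh
randomness. As in~\cite{roth}, local runs are defined for all $N$
clients, although only the selected ones are carried out. Thus
$\mathcal{N}_r$ is independent of $\bw^r$ and of the local runs of
round~$r$.

\section{Convergence Analysis}\label{sec:convergence}
We first state the hypotheses and the main bound. We then recover the
theorem of~\cite{roth} and examine the error floor.

\begin{assumption}\label{asm}
There are constants $0<\mu\le L$ and $G\ge0$ such that, for all $k,r,j$:
\begin{itemize}
\item $F_k$ is $L$-smooth and $\mu$-strongly convex. That is, for all
$\bv$ and $\bw$, the quantity
\begin{equation*}
F_k(\bv)-F_k(\bw)-\ip{\nabla F_k(\bw)}{\bv-\bw}
\end{equation*}
lies between $\frac\mu2\norm{\bv-\bw}^2$ and $\frac L2\norm{\bv-\bw}^2$.
\item Given the past and the quantized weights, $\bg_k^{r,j}$ has mean
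$\nabla F_k(Q(\bw_k^{r,j-1}))$.
\item $\E\norm{\bg_k^{r,j}}^2\le G^2$.
\end{itemize}
\end{assumption}

These are the hypotheses as they are used in \cite[App.~A]{roth}. There,
too, unbiasedness and the moment bounds are applied to the gradients
that the algorithm computes, namely those at the quantized weights. The
further assumption in~\cite{roth} that the gradient variance of client
$k$ is at most $\sigma_k^2$ is not needed.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with
any $\gamma\ge I$. Then, for every $T\ge0$,
\begin{equation}\label{eq:main}
\E F(\bw^T)-F(\bw^*)\le
\frac{LCG^2}{2\mu^2(TI+\gamma)}+\frac{L(L-\mu)Z}{2\mu},
\end{equation}
where
\begin{align}
C&=\max\Big\{\gamma+I,\ 4I\Big(1+\frac\omega K\Big)+D\Big\},\\
D&=\frac{8L(I-1)^2}{\mu(\gamma+1)}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:main} gives the argument.
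\end{IEEEproof}

\textit{Remark 1 (Source of the Simplification):}
The proof in~\cite{roth} evaluates each $F_k$ at that client's own
quantized weights, and needs a heterogeneity measure and a free
parameter to control the sum. In our proof the $F_k$ are evaluated at
the common model $\bw^r$, where they average to $F$ exactly. Moreover,
the target bound already contains $(\gamma+1)G^2$ with $\gamma\ge I$. We
can therefore afford to bound the movement in a round by the triangle
inequality, without isolating the mini-batch or sampling variance.

\textit{Remark 2 (Upload Noise):}
The upload term in \cite[Theorem~1]{roth} is linear in $I$, whereas the
analysis of~\cite{zheng} from which it is adapted gives a term quadratic
in $I$. Our proof justifies the linear dependence. An error of order
$I^2\eta_t^2$ is incurred once per round, and is offset by the
contraction of the whole round, which is of order $I\mu\eta_t$.

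\subsection{Recovery of the Original Bound}
Let $\Gamma=F(\bw^*)-\frac1N\sum_k\min F_k\ge0$ measure data
heterogeneity. The next statement is \cite[Theorem~1]{roth}, except that
its condition $\eta_1\le\frac{\alpha-L}{\alpha L}$ is no longer
required.

\begin{corollary}\label{cor}
Under Assumption~\ref{asm}, let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with
$\gamma=\max(8\frac L\mu-1,I)$. Then, for every $\alpha>L$ and $T\ge0$,
\begin{multline}\label{eq:orig}
\E F(\bw^T)-F(\bw^*)\\
\le\frac{L}{2(TI+\gamma)}\cdot\frac{4\psi_2+(\gamma+1)G^2}{\mu^2}
+\frac{L\psi_1}{2\mu},
\end{multline}
where
\begin{align*}
\psi_1&=(\alpha-\mu)Z+\frac{2L\Gamma}{\alpha},\\
\psi_2&=\frac{8\alpha(I-1)^2G^2}{\mu(\gamma+1)}+2L\Gamma
+\sum_{k=1}^N\frac{\sigma_k^2}{N^2}\\
&\quad+\frac{4I^2G^2(N-K)}{K(N-1)}+\frac{4\dc IG^2}{K2^{2\qu}}.
\end{align*}
The term containing $N-K$ is read as zero if $N=1$.
\end{corollary}
\begin{IEEEproof}
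Appendix~\ref{app:cor} checks that the right side of~\eqref{eq:main}
never exceeds that of~\eqref{eq:orig}.
\end{IEEEproof}

\subsection{Asymptotic Optimality Gap}
For every $\alpha$, we have $\psi_1\ge2\sqrt{2L\Gamma Z}-\mu Z$. When
$\Gamma>0$, the floor in~\eqref{eq:orig} therefore shrinks no faster
than $\sqrt Z$ as the precision grows. The floor in~\eqref{eq:main} is
linear in $Z$ and free of $\Gamma$. Heterogeneity enters our bound only
through $G$, in the term that vanishes as $T\to\infty$.

\subsection{Necessity of the Modeling Conventions}
Like the proof in~\cite{roth}, we use unbiased rounding without
saturation, and we index $\eta_t$ by local iterations. When clipping is
included, we require $\bw^*\in\mathcal{W}$. The following examples, which
play no part in the proofs, show that~\eqref{eq:orig} fails without each
of these conventions. All have $N=K=2$, $d=\dc=1$, $w^0=0$, and exact
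gradients.

First let $F_1=F_2=\frac12(w-c)^2$, $I=1$, and $\qc=\alpha=2$, so that
the right side of~\eqref{eq:orig} tends to $1/32$. If $c=2$ and the
weights are clipped to $[-1,1]$, the gap is always at least $1/2$. If
$c=1/2$, $\qu=1$, and rounding saturates to $[-1,1-\kappa]$, then every
upload is zero and the gap stays at $1/8$.

Next let $F_1=\frac12(w-1)^2$, $F_2=(w+\frac12)^2$, and
$\mathcal{W}=\mathbb{R}$, so that $w^*=0$. Suppose that all steps of
round $r$ use $\eta_r$. Take $\qc=I$ and $\alpha=\sqrt I$, and let
$I\to\infty$. The iterates stay in $[-2,2]$, so $G=5$ is valid,
and~\eqref{eq:orig} would force both $\E w^I$ and $\E w^{I+1}$ to zero.
This is impossible, because
\begin{equation*}
\E w^{I+1}=\frac{a+b}{2}\,\E w^I+\frac{1-2a+b}{4},
\end{equation*}
where $a=(1-1/I)^I\to e^{-1}$ and $b=(1-2/I)^I\to e^{-2}$.

\section{Conclusion}\label{sec:conclusion}
The GQ-FSL convergence bound follows from tracking one random
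participant for one round. The shorter argument also needs fewer
hypotheses, allows clipping, and gives an error floor that is
independent of data heterogeneity. A natural next step is to repeat the
energy optimization of~\cite{roth} with~\eqref{eq:main}, which can be
solved for $T$ in closed form.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Additional Notations}
We measure the error in excess of the floor by
\begin{equation*}
e_r=\E\norm{\bw^r-\bw^*}^2-\frac{(L-\mu)Z}{\mu}.
\end{equation*}
All expectations below are finite, since $\bw^0$ is fixed and every
update has a finite second moment.

Fix a round $r$ and pick a client $J$ uniformly from $\mathcal{N}_r$.
Then $J$ is uniform on $\{1,\dots,N\}$ and independent of $\bw^r$ and of
the local runs. Write $\bu_j=\bw_J^{r,j}$ and $\bg_j=\bg_J^{r,j}$, so
that $\bu_0=\bw^r$ and $\E\norm{\bg_j}^2\le G^2$. Put
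\begin{equation*}
\delta_j=\E\norm{\bu_j-\bw^*}^2,\qquad
P_j=2\,\E\ip{\bg_j}{\bu_0-\bw^*}.
\end{equation*}
Let $h_j=\eta_{rI+j}$ be the step sizes, let $s_j=h_1+\dots+h_j$ with
$s_0=0$, and let $H=s_I$.

The map $\Pi$ is nonexpansive and fixes $\bu_{j-1}$, so
$\norm{\bu_j-\bu_{j-1}}\le h_j\norm{\bg_j}$. The triangle inequality in
mean square gives
\begin{equation}\label{eq:move}
\E\norm{\bu_j-\bu_0}^2\le s_j^2G^2.
\end{equation}

\subsection{Result for One Global Round}

\begin{lemma}\label{lem:round}
For every $r\ge0$, we have $e_r\le G^2/\mu^2$ and
\begin{equation}\label{eq:round}
e_{r+1}\le(1-\mu H)e_r
+HG^2\Big[\Big(1+\frac\omega K\Big)H+Ls_{I-1}^2\Big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{The gradient inequality.} Let $\by=Q(\bu_{j-1})$ be the point at
which $\bg_j$ is computed. Expand $F_J$ around $\by$, using smoothness
for $F_J(\bu_0)$ and strong convexity for $F_J(\bw^*)$. Subtracting the
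two inequalities gives
\begin{multline}\label{eq:three}
2\ip{\nabla F_J(\by)}{\bu_0-\bw^*}\ge
2\big(F_J(\bu_0)-F_J(\bw^*)\big)\\
+\mu\norm{\by-\bw^*}^2-L\norm{\by-\bu_0}^2.
\end{multline}
The left side has mean $P_j$. Since $J$ is uniform and independent of
$\bu_0$, the first term on the right has mean
$2\,\E[F(\bu_0)-F(\bw^*)]\ge\mu\delta_0$. By Lemma~\ref{lem:quant}, the
error $\by-\bu_{j-1}$ is centered given the past, and its mean square
$z$ is at most $Z$. Together with~\eqref{eq:move}, this yields
\begin{equation*}
\E\norm{\by-\bw^*}^2=\delta_{j-1}+z,\quad
\E\norm{\by-\bu_0}^2\le s_{j-1}^2G^2+z.
\end{equation*}
As $\mu\delta_0-(L-\mu)z\ge\mu e_r$, we conclude that
\begin{equation}\label{eq:key}
P_j\ge\mu e_r+\mu\delta_{j-1}-Ls_{j-1}^2G^2.
\end{equation}
For $j=1$, this and Young's inequality give
\begin{equation*}
\mu e_r+\mu\delta_0\le P_1\le G^2/\mu+\mu\delta_0,
\end{equation*}
which is the first claim.

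\emph{Local training.} The map $\Pi$ also fixes $\bw^*$, so
$\delta_j\le\E\norm{\bu_{j-1}-\bw^*-h_j\bg_j}^2$. Expanding the square,
and then using Cauchy--Schwarz with~\eqref{eq:move}, we get
\begin{align*}
\delta_j&\le\delta_{j-1}-h_jP_j
-2h_j\E\ip{\bg_j}{\bu_{j-1}-\bu_0}+h_j^2G^2\\
&\le\delta_{j-1}-h_jP_j+(2h_js_{j-1}+h_j^2)G^2.
\end{align*}
Here $2h_js_{j-1}+h_j^2=s_j^2-s_{j-1}^2$, and~\eqref{eq:key} gives
$P_j\ge\mu e_r-Ls_{I-1}^2G^2$. The sum over $j$ therefore telescopes to
\begin{equation}\label{eq:local}
\delta_I\le\delta_0-\mu He_r+LHs_{I-1}^2G^2+H^2G^2.
\end{equation}

\emph{Aggregation.} The argument of $\Pi$ in~\eqref{eq:agg} equals
$\frac1K\sum_{k\in\mathcal{N}_r}(\bw_k^{r,I}+\beps_k)$, where $\beps_k$
is the error that $U$ makes on the update of client $k$. Given
$\mathcal{N}_r$ and the local runs, these errors are independent and
centered. Hence
\begin{align*}
&\E\norm{\bw^{r+1}-\bw^*}^2\\
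&\quad\le\E\Big\lVert\frac1K\sum_{k\in\mathcal{N}_r}
(\bw_k^{r,I}-\bw^*)\Big\rVert^2
+\frac1{K^2}\,\E\sum_{k\in\mathcal{N}_r}\norm{\beps_k}^2\\
&\quad\le\delta_I+\frac\omega K\,\E\norm{\bu_I-\bu_0}^2
\le\delta_I+\frac\omega KH^2G^2,
\end{align*}
by Jensen's inequality, Lemma~\ref{lem:quant}, and~\eqref{eq:move}.
Insert~\eqref{eq:local} and subtract $(L-\mu)Z/\mu$ from both sides to
obtain~\eqref{eq:round}.
\end{IEEEproof}

\subsection{Proof Completion}
Let $v=CG^2/\mu^2$. We show by induction that $e_r\le v/(rI+\gamma)$.
For $r=0$ and $r=1$, this follows from $e_r\le G^2/\mu^2$ and
$C\ge\gamma+I$.

Suppose that it holds for some $r\ge1$, and put $n=rI+\gamma$. Then
$n\ge2I$ and $n\ge\gamma+1$. Each step of the round
satisfies\footnote{Nothing else about the schedule is used, so the proof
is unchanged if the first step of training is $\eta_0$ instead of
$\eta_1$.} $\frac{2}{n+I}\le\mu h_j\le\frac2n$. Thus
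$\frac{2I}{n+I}\le\mu H\le1$, and the bracket in~\eqref{eq:round} is at
most
\begin{equation*}
\Big(1+\frac\omega K\Big)\frac{2I}{\mu n}
+\frac{4L(I-1)^2}{\mu^2n(\gamma+1)}\le\frac{C}{2\mu n}.
\end{equation*}
Lemma~\ref{lem:round} now gives
\begin{equation*}
e_{r+1}\le(1-\mu H)\frac vn+\frac{\mu H}{2}\cdot\frac vn
\le\Big(1-\frac{I}{n+I}\Big)\frac vn=\frac{v}{n+I},
\end{equation*}
which closes the induction. Since $\nabla F(\bw^*)=0$, smoothness gives
$F(\bw^T)-F(\bw^*)\le\frac L2\norm{\bw^T-\bw^*}^2$, and~\eqref{eq:main}
follows.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Using $\alpha>L$ and dropping nonnegative terms, we have
\begin{equation*}
\psi_1\ge(L-\mu)Z,\qquad\psi_2\ge(D+4I\omega/K)G^2.
\end{equation*}
By Theorem~\ref{thm:main}, it remains to show that
$C\le\gamma+1+4D+16I\omega/K$. For this it suffices that
\begin{equation*}
I-1\le D\qquad\text{and}\qquad 4I\le\gamma+1+3D.
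\end{equation*}
If $I=1$, both hold because $D=0$ and $\gamma+1\ge8$. If $I\ge2$, the
first holds because $\gamma+1=\max(8L/\mu,I+1)\le8(I-1)L/\mu$. The second
follows from the AM--GM inequality:
\begin{equation*}
\gamma+1+3D\ge2\sqrt{3(\gamma+1)D}\ge2\sqrt{24}\,(I-1)\ge4I.
\end{equation*}
This proves~\eqref{eq:orig}.\hfill$\blacksquare$

\end{document}
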